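# A First-Order Method for Relaxed Cocoercive and Cohypomonotone Min-Max Problems with Arbitrarily Large Relaxation Constant

Claude

*Autonomous unpublished manuscript*

We study min-max problems in Hilbert space whose coupling function has a $\mu$-Lipschitz gradient, with convex constraints or regularizers on each player. The full saddle operator, constraints included, is assumed to be relaxed $(u,v)$-cocoercive. Known first-order guarantees need $u$ to be small; in the cohypomonotone case $v=0$, the best range is $u\mu<1$. We show that no bound on $u$ is needed. For $v>0$, a unique solution exists, and a single-loop method converges to it linearly. For $v=0$, if a solution exists, an $\varepsilon$-solution is found in $O(1/\varepsilon)$ steps, which is optimal in $\varepsilon$. Both bounds are independent of the dimension. In contrast, under the weak Minty condition alone, every randomized first-order method needs a number of queries exponential in the dimension as soon as $u\mu\ge1$.

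## 1. Introduction

Throughout, $H=H_1\times H_2$ is a product of real Hilbert spaces, either of which may be $\{0\}$. We write $x=(x',x'')$ and $Jx=(x',-x'')$. Given a differentiable function $\varphi$ with $\mu$-Lipschitz gradient and convex functions $g_1,g_2$, consider

$$\min_{x'}\max_{x''}\ \varphi(x',x'')+g_1(x')-g_2(x'').\tag{1.1}$$

No convexity or concavity of $\varphi$ is assumed. Put $A=J\nabla\varphi$ and $B=\partial g_1\times\partial g_2$. We call $M=A+B$ the *saddle operator* of (1.1), and we study the following problem:

$$\text{Find }x\in H\text{ such that }0\in Mx.\tag{1.2}$$

A point $x$ with $\operatorname{dist}(0,Mx)\le\varepsilon$ is an *$\varepsilon$-solution*. If $g_i$ is the indicator function of a closed convex set $C_i$, then (1.2) is the variational inequality $\mathrm{VI}(C_1\times C_2,A)$. If $H_2=\{0\}$ and $B=0$, it asks for a critical point of $\varphi$.

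An operator $M$ is *relaxed $(u,v)$-cocoercive*, where $u\ge0$, if

$$\langle\xi-\zeta,x-y\rangle\ge-u\|\xi-\zeta\|^2+v\|x-y\|^2,\qquad\forall\,\xi\in Mx,\ \zeta\in My.\tag{1.3}$$

The classical definition has $v>0$; see [1–3]. For $v=0$, the operator is called *$u$-cohypomonotone*. The *weak Minty condition* asks only that some solution $x^*$ satisfy

$$\langle\xi,x-x^*\rangle\ge-u\|\xi\|^2,\qquad\forall\,\xi\in Mx.\tag{1.4}$$

Peng et al. [1] approximated common solutions of equilibrium problems, fixed-point problems, and a variational inequality with a $\mu$-Lipschitz, relaxed $(u,v)$-cocoercive mapping $A$. Their scheme treats the variational inequality by two steps of the form

$$x\longmapsto P_C(x-sAx),\qquad 0\le s\le 2(v-u\mu^2)/\mu^2.\tag{1.5}$$

Positive steps exist only if $v>u\mu^2$, and then $A$ is strongly monotone. Thus the nonmonotone operators admitted by (1.3) lie outside that theorem.

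Combettes and Pennanen [4], Bauschke et al. [5], and Evens et al. [3] treated nonmonotone operators by methods that evaluate resolvents. For methods that evaluate only $A$ and resolvents of $B$, the admissible range of $u$ has grown in stages. Diakonikolas et al. [6] allowed $u\mu<1/8$ under (1.4). Lee and Kim [7] reached $u\mu<1/2$ under cohypomonotonicity, and Pethick et al. [8] did so under (1.4). Fan et al. [9] reached about $0.63$ under (1.4) and conjectured that $1$ is the limit.

Alacaoglu et al. [10] then covered $u\mu<1$ under both conditions. For cohypomonotone $M$, they used an inexact version of

$$x_{n+1}=\frac{x_0}{n+2}+\frac{n+1}{n+2}\Big(\frac us x_n+\Big(1-\frac us\Big)(I+sM)^{-1}x_n\Big),\qquad u<s<\frac1\mu.\tag{1.6}$$

The outer iteration needs $s>u$, whereas the subproblem defining the resolvent is guaranteed to be strongly monotone only for $s<1/\mu$. The resulting restriction is substantial: when $B=0$, it rules out every $A$ whose Jacobian has a negative real eigenvalue somewhere.

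Another approach is to minimize $\|Ax\|^2$. Abernethy et al. [11] analyzed it for unconstrained problems with Lipschitz second derivatives, and Azizian et al. [12] proved local convergence of a finite-difference version. Under our assumptions, $\|Ax\|^2$ need not be differentiable.

In this paper we determine when the restriction $u\mu<1$ is necessary.

* If the saddle operator $M$ satisfies (1.3) with $v>0$, then (1.2) has a unique solution, and a scheme that knows only $\mu$ converges to it linearly, whatever $u$ is (Theorem 3.1).
* If $v=0$ and a solution lies within distance $R$ of the starting point, an $\varepsilon$-solution costs $O((1+u\mu)\mu R/\varepsilon)$ evaluations, plus a term independent of $\varepsilon$ (Theorem 3.2). To our knowledge, this is the first such guarantee for $u\mu\ge1$.
* Under (1.4) alone, the limit conjectured in [9] is correct, even for minimization. Dimension-free guarantees also fail if $v<0$. For deterministic methods, they fail if $u\mu\ge1$ and the min-max structure is dropped (Theorem 3.3).

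The method minimizes the difference of two saddle envelopes in which the players' step sizes are interchanged. This difference is smooth, and (1.3) with $v>0$ forces it to satisfy the gradient inequality of Polyak [13]. Saddle envelopes of nonconvex-nonconcave functions were studied by Grimmer et al. [14]. Subtracting two regularized value functions is the idea behind the D-gap function [15].

## 2. Preliminaries

Let $C=C_1\times C_2$, where $C_i\subset H_i$ is nonempty, closed, and convex. We impose the following conditions:

(A1) $\varphi$ is Fréchet differentiable on an open set containing $C$, and $\nabla\varphi$ is $\mu$-Lipschitz on $C$, where $\mu>0$;

(A2) each $g_i$ is proper, convex, and lower semicontinuous, with $\operatorname{dom}g_i\subset C_i$.

An operator $M$ is *$\sigma$-expansive*, where $\sigma>0$, if

$$\|\xi-\zeta\|\ge\sigma\|x-y\|,\qquad\forall\,\xi\in Mx,\ \zeta\in My.\tag{2.1}$$

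If (1.3) holds with $v>0$ and $x\ne y$, the ratio $t=\|\xi-\zeta\|/\|x-y\|$ satisfies $ut^2+t\ge v$. Hence (2.1) holds with

$$\sigma=\frac{2v}{1+\sqrt{1+4uv}}.\tag{2.2}$$

Conversely, (2.1) implies (1.3) with $(u,v)=(2/\sigma,\sigma)$, by the Cauchy–Schwarz inequality. So the relaxed cocoercive operators with $v>0$ are exactly the expansive ones.

Put $\eta=1/(4\mu)$ and define

$$D_1x=(\eta x',2\eta x''),\qquad D_2x=(2\eta x',\eta x''),\qquad R_i=(I+D_iB)^{-1}.\tag{2.3}$$

Each $R_i$ is a product of two proximal mappings, so it maps $H$ nonexpansively into $C$. For a variational inequality, $R_1=R_2=P_C$.

Multiplying $\varphi,g_1,g_2$ by $\eta$ reduces matters to the case $\mu=1/4$, $\eta=1$. The next two lemmas use this normalization. The first collects standard properties of saddle envelopes (compare [14]), which we prove in the form needed here.

**Lemma 2.1.** *Assume (A1) and (A2) with $\mu=1/4$, and let $i\in\{1,2\}$. For $z\in H$ and $x\in\operatorname{dom}g_1\times\operatorname{dom}g_2$, put*

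$$L_i(x;z)=\varphi(x)+g_1(x')-g_2(x'')+\tfrac12\langle JD_i^{-1}(x-z),x-z\rangle.$$

*Then the following statements hold:*

1. *The mapping $x\mapsto R_i(z-D_iAx)$ is a $\frac12$-contraction of $C$. Its fixed point $X_iz$ is the unique solution of $z\in x+D_iMx$, and $X_i$ is $2$-Lipschitz.*
2. *The mapping $Y_i=D_i^{-1}(I-X_i)$ is nonexpansive, and $Y_iz\in MX_iz$.*
3. *The point $X_iz$ is a saddle point of $L_i(\cdot\,;z)$. The saddle value $E_i(z)$ is differentiable, with $\nabla E_i=JY_i$.*

*Proof.* Statement (1) follows from $\|D_i\|\le2$ and Banach's principle.

For (2), let $\Delta z,\Delta x,\Delta y$ be the increments of $z,X_iz,Y_iz$ between two points. Then $\Delta z=\Delta x+D_i\Delta y$. Since $B$ is monotone, $\langle\Delta x,\Delta y\rangle\ge-\frac14\|\Delta x\|^2$. Therefore

$$\|\Delta z\|^2\ge\langle D_i^{-1}\Delta z,\Delta z\rangle=\langle D_i^{-1}\Delta x,\Delta x\rangle+2\langle\Delta x,\Delta y\rangle+\langle D_i\Delta y,\Delta y\rangle\ge\|\Delta y\|^2.$$

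For (3), note that $D_i^{-1}\ge\frac12I$ and $\mu<\frac12$. So $L_i$ is convex in $x'$ and concave in $x''$, and the inclusion defining $x=X_iz$ makes $x$ a saddle point:

$$L_i((x',y'');z)\le E_i(z)\le L_i((y',x'');z),\qquad\forall y\in\operatorname{dom}g_1\times\operatorname{dom}g_2.\tag{2.4}$$

Let $\bar x=X_i(z+h)$ and $m=(x',\bar x'')$, so that $\|m-x\|\le2\|h\|$. Applying (2.4) at $z$ and at $z+h$, we get

$$E_i(z+h)-E_i(z)\le L_i(m;z+h)-L_i(m;z)=\langle JY_iz,h\rangle+O(\|h\|^2).$$

Interchanging the two points and using (2) gives the reverse estimate. □

The next lemma is the basis of the method.

**Lemma 2.2.** *Under the assumptions of Lemma 2.1, the function $\Phi=E_1-E_2$ has a $2$-Lipschitz gradient, and*

$$\tfrac1{16}\|Y_1z\|^2\le\Phi(z)\le\|Y_1z\|^2+\|Y_2z\|^2.\tag{2.5}$$

*If $M$ is $\sigma$-expansive, then also*

$$\Phi(z)\le(1+1/\sigma)^2\|\nabla\Phi(z)\|^2.\tag{2.6}$$

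*Proof.* Put $p=X_1z$, $q=X_2z$, $a=Y_1z$, and $b=Y_2z$. Then $\nabla\Phi(z)=J(a-b)$, which is $2$-Lipschitz in $z$. Moreover,

$$z-p=(a',2a''),\qquad z-q=(2b',b''),\qquad L_1(x;z)-L_2(x;z)=\tfrac14\|x-z\|^2.\tag{2.7}$$

By (2.4), at the point $(p',q'')$ we have $L_1\le E_1$ and $L_2\ge E_2$. At $(q',p'')$, both inequalities are reversed. Hence

$$\tfrac14\|(a',b'')\|^2\le\Phi(z)\le\|(b',a'')\|^2.\tag{2.8}$$

This gives $\Phi\ge0$ and the upper bound in (2.5). Next,

$$0\le\Phi\big(z-\tfrac12\nabla\Phi(z)\big)\le\Phi(z)-\tfrac14\|a-b\|^2.$$

Thus $\|a\|\le\|(a',b'')\|+\|a-b\|\le4\sqrt{\Phi(z)}$, which is the lower bound.

Finally, (2.7) gives the identity

$$(b',-a'')=(p-q)+(a-b).$$

Since $a\in Mp$ and $b\in Mq$, expansiveness yields $\|p-q\|\le\|a-b\|/\sigma$. Now (2.6) follows from (2.8). □

Two known results will be used for common solutions.

**Lemma 2.3** (see [16]). *Let $F:C\times C\to\mathbb R$ vanish on the diagonal and satisfy $F(x,y)+F(y,x)\le0$. Suppose that $F$ is upper hemicontinuous in $x$, and convex and lower semicontinuous in $y$. For each $x\in H$, there is a unique $z=T^Fx\in C$ such that*

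$$F(z,y)+\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.$$

*The mapping $T^F$ is firmly nonexpansive. Its fixed-point set is $\mathrm{EP}(F)=\{z\in C:F(z,y)\ge0\ \forall y\in C\}$.*

**Lemma 2.4** (see [17]). *Let $U:C\to C$ be nonexpansive with a fixed point, and let $f:C\to C$ be a contraction. Let $\{\alpha_n\}\subset(0,1)$ satisfy*

$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{2.9}$$

*Then the iteration $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Ux_n$, started in $C$, converges strongly to the unique point $x^\dagger=P_{\operatorname{Fix}(U)}f(x^\dagger)$.*

## 3. Strong Convergence and Complexity Theorems

We first treat $v>0$, then $v=0$, and then the lower bounds. An *evaluation* means one value of $A$, or one proximal step for the pair $g_1,g_2$.

**Theorem 3.1.** *Assume (A1) and (A2). Let the saddle operator $M$ be $\sigma$-expansive; in particular, it may be relaxed $(u,v)$-cocoercive with any $u\ge0$ and $v>0$, with $\sigma$ given by (2.2). Put $\kappa=1+4\mu/\sigma$. Let $\{p_n\}$, $\{q_n\}$, and $\{z_n\}$ be generated by*

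$$\begin{aligned}
p_0&=q_0=z_0=x_0\in C,\\
p_{n+1}&=R_1(z_n-D_1Ap_n),\\
q_{n+1}&=R_2(z_n-D_2Aq_n),\\
z_{n+1}&=\tfrac{15}{16}z_n+\tfrac1{16}\big(2p'_{n+1}-q'_{n+1},\ 2q''_{n+1}-p''_{n+1}\big).
\end{aligned}\tag{3.1}$$

*Then (1.2) has a unique solution $x^*$, and all three sequences converge strongly to $x^*$. The vector*

$$\xi_{n+1}=D_1^{-1}(z_n-p_{n+1})+Ap_{n+1}-Ap_n$$

*belongs to $Mp_{n+1}$, and*

$$\sigma\|p_{n+1}-x^*\|\le\|\xi_{n+1}\|\le34\,e^{-n/(32\kappa^2)}\min\{\mu\|x_0-x^*\|,\ \operatorname{dist}(0,Mx_0)\}.\tag{3.2}$$

*Proof.* The iterates, $\kappa$, and (3.2) are unaffected by the normalization of Section 2. So we assume that $\mu=1/4$ and $\kappa=1+1/\sigma$. Put

$$\begin{aligned}
\gamma_n&=J\big[D_1^{-1}(z_n-p_{n+1})-D_2^{-1}(z_n-q_{n+1})\big],\\
e_n&=\big(\|p_n-X_1z_n\|^2+\|q_n-X_2z_n\|^2\big)^{1/2}.
\end{aligned}$$

The last line of (3.1) reads $z_{n+1}=z_n-\gamma_n/8$.

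We first show that $\gamma_n$ tracks $\nabla\Phi(z_n)$. By Lemma 2.1(1),

$$\|p_{n+1}-X_1z_n\|^2+\|q_{n+1}-X_2z_n\|^2\le\tfrac14e_n^2.\tag{3.3}$$

Since $\|D_i^{-1}\|\le1$, it follows that

$$\|\gamma_n-\nabla\Phi(z_n)\|^2\le\tfrac12e_n^2.\tag{3.4}$$

Since $X_1$ and $X_2$ are $2$-Lipschitz, (3.3) also gives

$$e_{n+1}^2\le\Big(\tfrac12e_n+\tfrac{\sqrt2}{4}\|\gamma_n\|\Big)^2\le\tfrac12e_n^2+\tfrac14\|\gamma_n\|^2.\tag{3.5}$$

Next, we show that $V_n=\Phi(z_n)+e_n^2/8$ decreases geometrically. The Lipschitz continuity of $\nabla\Phi$, the polarization identity, and (3.4) yield

$$\begin{aligned}
\Phi(z_{n+1})&\le\Phi(z_n)-\tfrac18\langle\nabla\Phi(z_n),\gamma_n\rangle+\tfrac1{64}\|\gamma_n\|^2\\
&\le\Phi(z_n)-\tfrac1{16}\|\nabla\Phi(z_n)\|^2-\tfrac3{64}\|\gamma_n\|^2+\tfrac1{32}e_n^2.
\end{aligned}$$

Adding one eighth of (3.5) and using (2.6), we obtain

$$V_{n+1}+\|z_{n+1}-z_n\|^2\le\Big(1-\frac1{16\kappa^2}\Big)\Phi(z_n)+\frac3{32}e_n^2\le\Big(1-\frac1{16\kappa^2}\Big)V_n.\tag{3.6}$$

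Hence $\{z_n\}$ is a Cauchy sequence, and its limit $x^*$ satisfies $\Phi(x^*)=0$. By (2.5), $Y_1x^*=0$, so $0\in Mx^*$. Uniqueness and the first inequality in (3.2) follow from expansiveness, since $\xi_{n+1}\in Mp_{n+1}$ by the definition of $R_1$. As $X_ix^*=x^*$ and $e_n\to0$, we also have $p_n,q_n\to x^*$.

It remains to bound $\xi_{n+1}$. By (3.3), $\|p_{n+1}-p_n\|\le\frac32e_n$, and so

$$\|\xi_{n+1}-Y_1z_n\|\le\tfrac12e_n+\tfrac38e_n\le e_n.$$

Together with (2.5), this gives

$$\|\xi_{n+1}\|\le4\sqrt{\Phi(z_n)}+e_n\le\sqrt{24V_n}.\tag{3.7}$$

Let $\delta_0=\max_i\|Y_ix_0\|$. Then $\Phi(x_0)\le2\delta_0^2$ and $e_0^2\le8\delta_0^2$, so $V_0\le3\delta_0^2$. Each $Y_i$ is nonexpansive and vanishes at $x^*$, whence $\delta_0\le\|x_0-x^*\|=4\mu\|x_0-x^*\|$. For $\xi\in Mx_0$, we have $Y_i(x_0+D_i\xi)=\xi$, whence $\delta_0\le3\|\xi\|$. Since $4\sqrt{72}<34$, (3.6) and (3.7) imply (3.2). □

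For $v=0$, Theorem 3.1 supplies the resolvent that (1.6) cannot reach when $u\mu\ge1$. To avoid a factor $\log(1/\varepsilon)$, we combine it with relative-error proximal steps in the spirit of Solodov and Svaiter [18], and with the recursive regularization of Allen-Zhu [19] and Chen and Luo [20].

**Theorem 3.2.** *Assume (A1) and (A2), and let the saddle operator $M$ be $u$-cohypomonotone, with any $u\ge0$. Let $x_0\in C$, and suppose that (1.2) has a solution $x^*$ with $\|x_0-x^*\|\le R$. A deterministic method, given $u,\mu,R$, and $\varepsilon>0$, computes $x$ and $\xi\in Mx$ with $\|\xi\|\le\varepsilon$ in*

$$O\Big((1+u\mu)\frac{\mu R}{\varepsilon}+(1+u\mu)^2\log(2+u\mu)\Big)\tag{3.8}$$

*evaluations. The implied constant is absolute.*

*Proof.* Increasing $u$ if necessary, we assume that $u\mu\ge1$.

We first construct the basic operation. For $b\in H$, put

$$M_bx=Mx+\frac{x-b}{2u}.\tag{3.9}$$

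This is the saddle operator obtained by adding $\langle J(x-b),x-b\rangle/(4u)$ to $\varphi$. Its single-valued part is $(\mu+\frac1{2u})$-Lipschitz. Increments along the graph of $M$ satisfy

$$\|\Delta x+2u\Delta\xi\|^2=\|\Delta x\|^2+4u\big(\langle\Delta x,\Delta\xi\rangle+u\|\Delta\xi\|^2\big)\ge\|\Delta x\|^2.\tag{3.10}$$

So $M_b$ is $\frac1{2u}$-expansive, and Theorem 3.1 applies to it with $\kappa=5+8u\mu$.

In particular, every $w\in H$ has a unique representation $w=x+2u\xi$ with $\xi\in Mx$. Put $Qw=u\xi$. Then $Qx^*=0$, and cohypomonotonicity gives

$$\langle Qw-Q\bar w,w-\bar w\rangle\ge\|Qw-Q\bar w\|^2.\tag{3.11}$$

Call $w$ *known* if its pair $(x,\xi)$ has been computed. Given a known $w$ and a target $b$, run $N=\lceil136\kappa^2\rceil$ iterations of (3.1) for $M_b$, starting at $x$. The point $\hat w=b+2u\xi_N$ is then known. Since $(w-b)/(2u)\in M_bx$, (3.2) gives

$$\|\hat w-b\|\le\tfrac12\|w-b\|.\tag{3.12}$$

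We call this a *move* toward $b$. It costs $O(u^2\mu^2)$ evaluations.

Next, let $\lambda\in\{1,\frac12,\frac14,\dots\}$, $c\in H$, and $r(w)=Qw+\lambda w-c$. The mapping $r$ is $2$-Lipschitz and $\lambda$-strongly monotone, so it has a unique zero $w^*$. By (3.11),

$$\langle r(w),w-w^*\rangle\ge\max\{\lambda\|w-w^*\|^2,\ \tfrac12\|r(w)\|^2\}.\tag{3.13}$$

We show that $80/\lambda$ moves reduce the distance to $w^*$ by a factor of ten. Start from a known $w_0$ and put $b_0=w_0$. With $r_k=r(w_k)$, let $b_{k+1}=b_k-r_k/8$, and obtain $w_{k+1}$ by a move from $w_k$ toward $b_{k+1}$. For $d_k=w_k-b_k$, (3.12) and Young's inequality give

$$\begin{aligned}
4\|d_{k+1}\|^2&\le2\|d_k\|^2+\tfrac1{32}\|r_k\|^2,\\
\|b_{k+1}-w^*\|^2&\le\|b_k-w^*\|^2-\tfrac14\langle r_k,w_k-w^*\rangle+\|d_k\|^2+\tfrac1{32}\|r_k\|^2.
\end{aligned}$$

The quantity $\Psi_k=\|b_k-w^*\|^2+4\|d_k\|^2$ satisfies

$$\tfrac45\|w_k-w^*\|^2\le\Psi_k\le2\|w_k-w^*\|^2+6\|d_k\|^2.$$

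Adding the two estimates and using (3.13), we get

$$\Psi_{k+1}\le\Psi_k-\|d_k\|^2-\tfrac\lambda8\|w_k-w^*\|^2\le\big(1-\tfrac\lambda{16}\big)\Psi_k.$$

The assertion follows, because $\Psi_0=\|w_0-w^*\|^2$ and $\frac54e^{-5}<\frac1{100}$.

We now claim that, from a known point within distance $d$ of $w^*$, at most $160/\lambda$ moves produce a known $w$ with

$$\|r(w)\|\le\lambda d/2.\tag{3.14}$$

We use induction on $\log_2(1/\lambda)$. The first $80/\lambda$ moves produce $\bar w$ with $\|\bar w-w^*\|\le d/10$. If $\lambda=1$, take $w=\bar w$.

Otherwise, put $\tilde r(w)=r(w)+\lambda(w-\bar w)$, which has the same form with parameter $2\lambda$. Let $\tilde w$ be its zero. Since $\|\tilde r(w^*)\|\le\lambda d/10$, we have $\|\tilde w-w^*\|\le d/20$, and hence $\|\bar w-\tilde w\|\le d/5$. By induction, $80/\lambda$ further moves produce $w$ with $\|\tilde r(w)\|\le\lambda d/5$. Then $\|w-\tilde w\|\le d/10$, so

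$$\|r(w)\|\le\|\tilde r(w)\|+\lambda\|w-\bar w\|\le\tfrac15\lambda d+\tfrac3{10}\lambda d.$$

This proves the claim.

To initialize the method, compute

$$x=(I+B/\mu)^{-1}(x_0-Ax_0/\mu),\qquad\xi=\mu(x_0-x)+Ax-Ax_0\in Mx.$$

Then $\|x-x^*\|\le2R$, $\|x-x_0\|\le3R$, and $\|\xi\|\le6\mu R$. So the known point $x+2u\xi$ lies within $(3+12u\mu)R$ of $x_0$. After $\lceil\log_2(3+12u\mu)\rceil$ moves toward $x_0$, we have a known $w_0$ with $\|w_0-x^*\|\le2R$.

Finally, take $c=\lambda w_0$. Then $\|r(x^*)\|\le2\lambda R$, which gives $\|w^*-x^*\|\le2R$ and $\|w_0-w^*\|\le4R$. By (3.14), we find a known $w$ with $\|r(w)\|\le2\lambda R$. Since $\langle Qw,w-x^*\rangle\ge0$,

$$\|Qw\|\le\|Qw+\lambda(w-x^*)\|=\|r(w)-r(x^*)\|\le4\lambda R.$$

The pair belonging to $w$ therefore has $\|\xi\|\le4\lambda R/u$. Choose the largest admissible $\lambda$ for which this is at most $\varepsilon$. The last phase then takes at most $160(1+8R/(u\varepsilon))$ moves, and (3.8) follows. □

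In the next theorem, a method may query arbitrary points. In parts (i) and (ii), a query may even reveal $\varphi$ in an arbitrarily small neighborhood of the point.

**Theorem 3.3.** *Let $\mu,R>0$, $u\ge0$, and $d\ge2$, and take $B=0$.*

(i) *Suppose that $u\mu\ge1$. There is a random function $\varphi$ on $\mathbb R^{d+1}$ whose gradient is $\mu$-Lipschitz and satisfies (1.4) at a zero $x^*$ of norm $R$, with the following property. Every randomized method making $n$ queries returns a point with $\|\nabla\varphi(x)\|<\mu R/32$ with probability at most $(n+1)3^{-d/2}$.*

(ii) *Suppose that $v<0$. The same conclusion holds with (1.3) in place of (1.4), and with accuracy $\min\{\mu,|v|\}R/32$.*

(iii) *Suppose that $0\le v\le u\mu^2-\mu$. For every deterministic method making at most $d-2$ evaluations, there is a $\mu$-Lipschitz, relaxed $(u,v)$-cocoercive affine mapping $A$ on $\mathbb R^d$, not required to be a saddle operator, which has a zero of norm $R$ and satisfies $\|Ax\|\ge\mu R$ at the output.*

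*Proof.* (i) By scaling, it suffices to treat $\mu=R=u=1$. Write $x=(t,y)\in\mathbb R\times\mathbb R^d$ and $e=(1,0)$. Choose $y^*$ uniformly on the unit sphere, and put $x^*=(0,y^*)$ and $\delta=1/32$. Define

$$\begin{gathered}
s(x)=\|y-y^*\|^2+\min\{t,0\}^2,\qquad\theta(x)=\delta\big[1-(1-4s(x))_+^2\big],\\
\varphi(x)=\tfrac12\big[(\theta(x)-t)_+^2-t^2\big].
\end{gathered}$$

Then

$$\nabla\varphi=-\max\{\theta,t\}\,e+(\theta-t)_+\nabla\theta,\tag{3.15}$$

and in particular $\nabla\varphi(x^*)=0$.

We first check the Lipschitz constant. Direct differentiation gives $\|\nabla\theta\|\le4\delta$ and, almost everywhere, $\|\nabla^2\theta\|\le32\delta$. Also $0\le\theta\le\delta$, and $\theta$ is constant for $t\le-1/2$. The field (3.15) is locally Lipschitz. Where $t>\theta$, its derivative has norm $1$. Almost everywhere in $\{t<\theta\}$, its derivative is

$$-e\nabla\theta^{\top}-\nabla\theta\,e^{\top}+\nabla\theta\nabla\theta^{\top}+(\theta-t)\nabla^2\theta,$$

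whose norm is at most $8\delta+16\delta^2+32\delta(\delta+\frac12)<1$. The set $\{t=\theta\}$ is null, because $t-\theta$ is strictly increasing in $t$. Hence $\nabla\varphi$ is $1$-Lipschitz.

Next, we check (1.4). We have $\langle\nabla s,x-x^*\rangle=2s$, and $\theta$ is a nondecreasing function of $s$. So (3.15) gives

$$\langle\nabla\varphi,x-x^*\rangle\ge-t\max\{\theta,t\}.$$

For $t\le0$, the right side is nonnegative. For $t>0$, the vector $\nabla\theta$ is orthogonal to $e$, so $\|\nabla\varphi\|^2\ge\max\{\theta,t\}^2\ge t\max\{\theta,t\}$. Thus (1.4) holds.

Outside the closed cylinder $Z=\{x:\|y-y^*\|\le\frac12\}$, the function $\varphi$ coincides with

$$\varphi_0(x)=\tfrac12\big[(\delta-t)_+^2-t^2\big].$$

This function does not depend on $y^*$, and $\|\nabla\varphi_0\|\ge\delta$ everywhere.

A fixed point $(t,y)$ lies in $Z$ only if $y\ne0$ and $\langle y^*,\hat y\rangle\ge\sqrt3/2$, where $\hat y=y/\|y\|$. The sector of the unit ball over this cap lies in the ball with center $\hat y/\sqrt3$ and radius $1/\sqrt3$. Comparing volumes, we see that the event has probability at most $3^{-d/2}$.

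Now fix the method's random seed and run it on $\varphi_0$. Its $n$ queries and its output do not depend on $y^*$. With probability at least $1-(n+1)3^{-d/2}$, none of them lies in $Z$. In that case, the run on $\varphi$ is identical, and $\|\nabla\varphi\|\ge\delta$ at the output.

(ii) Every $|v|$-Lipschitz mapping satisfies (1.3) when $v<0$. Use the function from (i), scaled to have Lipschitz constant $\min\{\mu,|v|\}$.

(iii) This is a standard resisting-oracle argument. Fix a unit vector $e$. For every orthogonal matrix $U$, the mapping $Ax=\mu(Ux-Re)$ is $\mu$-Lipschitz, satisfies (1.3), and has a zero of norm $R$. The queries and the output span a space of dimension at most $d-1$. As they arrive, define $U$ on their span as an isometry into $e^\perp$, and extend it orthogonally at the end. Then $\|Ax\|\ge\mu R$ at the output. □

**Corollary 3.4.** *Let $\varphi:H\to\mathbb R$ be differentiable, and suppose that, for some $\sigma>0$,*

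$$\sigma\|x-y\|\le\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\mu\|x-y\|,\qquad\forall x,y\in H.$$

*Then $\nabla\varphi$ maps $H$ onto $H$. For every $b\in H$ and $\varepsilon\in(0,\frac12)$, the residual $\|\nabla\varphi(x)-b\|$ can be reduced by the factor $\varepsilon$ with $O((\mu/\sigma)^2\log(1/\varepsilon))$ gradient evaluations.*

*Proof.* Apply Theorem 3.1 to $\varphi-\langle b,\cdot\rangle$, with $H_2=\{0\}$ and $B=0$. □

**Corollary 3.5.** *Assume (A1) and (A2), and let the saddle operator $M$ satisfy (1.3) with $u>0$ and $v\ge0$. Let $F_1,\dots,F_m$ be as in Lemma 2.3, and let $S:C\to C$ be nonexpansive. Suppose that*

$$\Omega=M^{-1}0\cap\operatorname{Fix}(S)\cap\bigcap_{k=1}^m\mathrm{EP}(F_k)\ne\emptyset.$$

*Let $f:C\to C$ be a contraction, and let $\{\alpha_n\}\subset(0,1)$ satisfy (2.9). Starting from $x_0\in C$, put*

$$x_{n+1}=\alpha_nf(x_n)+\frac{1-\alpha_n}{m+2}\Big(y_n+Sx_n+\sum_{k=1}^mT^{F_k}x_n\Big),\tag{3.16}$$

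*where $y_n$ is the point $p_{n+1}$ obtained by running (3.1) from $x_n$ for the operator $M_{x_n}$ of (3.9). Then $\{x_n\}$ converges strongly to $x^\dagger=P_\Omega f(x^\dagger)$.*

*Proof.* By (3.10) and Theorem 3.1, $T=(I+2uM)^{-1}$ maps $H$ nonexpansively into $C$, and $\operatorname{Fix}(T)=M^{-1}0$. Let $U$ be the average of $T,S,T^{F_1},\dots,T^{F_m}$. Since $\Omega\ne\emptyset$, strict convexity gives $\operatorname{Fix}(U)=\Omega$.

The zero of $M_{x_n}$ is $Tx_n$, and $\|x_n-Tx_n\|\le2\|x_n-x^\dagger\|$. So (3.2) gives $\|y_n-Tx_n\|\le\varepsilon_n\|x_n-x^\dagger\|$ with $\sum\varepsilon_n<\infty$. If $\alpha$ is the contraction coefficient of $f$, then

$$\|x_{n+1}-x^\dagger\|\le(1+\varepsilon_n)\max\Big\{\|x_n-x^\dagger\|,\ \frac{\|f(x^\dagger)-x^\dagger\|}{1-\alpha}\Big\}.$$

Thus $\{x_n\}$ is bounded, and $\sum\|y_n-Tx_n\|<\infty$. Let $\{\bar x_n\}$ be the exact iteration of Lemma 2.4. Then

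$$\|x_{n+1}-\bar x_{n+1}\|\le\big(1-(1-\alpha)\alpha_n\big)\|x_n-\bar x_n\|+\|y_n-Tx_n\|.$$

Since $\sum\alpha_n=\infty$, we get $x_n-\bar x_n\to0$, and Lemma 2.4 completes the proof. □

*Remark 3.6.* (i) In Corollary 3.5, $S$ may be the $W$-mapping of an infinite family of nonexpansive mappings. So, for saddle operators, the common-solution problem of [1] can be solved without the restriction $v>u\mu^2$.

(ii) As in [10], condition (1.3) is imposed on $A+B$.(iii) The order $1/\varepsilon$ in Theorem 3.2 is optimal for deterministic methods, since Yoon and Ryu [21] proved an $\Omega(\mu R/\varepsilon)$ bound already for convex-concave problems. For saddle operators with $u\mu<1$, Theorem 3.2 removes both the logarithmic factor in [10] and the blow-up of that bound as $u\mu\uparrow1$.

(iv) Theorem 3.3 shows that passing $u\mu=1$ requires both the min-max structure and more than the one-point condition (1.4). We do not claim that the factor $\kappa^2$ in Theorem 3.1, or the factor $1+u\mu$ in (3.8), is optimal.

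## References

[1] J.-W. Peng, S.-Y. Wu, and J.-C. Yao, "A new iterative method for finding common solutions of a system of equilibrium problems, fixed-point problems, and variational inequalities," *Abstract and Applied Analysis*, Article ID 428293, 2010.

[2] R. U. Verma, "Generalized system for relaxed cocoercive variational inequalities and projection methods," *Journal of Optimization Theory and Applications*, vol. 121, pp. 203–210, 2004.

[3] B. Evens, P. Pas, P. Latafat, and P. Patrinos, "Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity," arXiv:2305.03605.

[4] P. L. Combettes and T. Pennanen, "Proximal methods for cohypomonotone operators," *SIAM Journal on Control and Optimization*, vol. 43, pp. 731–742, 2004.

[5] H. H. Bauschke, W. M. Moursi, and X. Wang, "Generalized monotone operators and their averaged resolvents," *Mathematical Programming*, vol. 189, pp. 55–74, 2021.

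[6] J. Diakonikolas, C. Daskalakis, and M. I. Jordan, "Efficient methods for structured nonconvex-nonconcave min-max optimization," *AISTATS*, 2021.

[7] S. Lee and D. Kim, "Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems," *NeurIPS*, 2021.

[8] T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, and V. Cevher, "Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems," *ICLR*, 2022.

[9] Y. Fan, Y. Li, and B. Chen, "Weaker MVI condition: extragradient methods with multi-step exploration," *ICLR*, 2024.

[10] A. Alacaoglu, D. Kim, and S. J. Wright, "Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity," *ICML*, 2024, arXiv:2402.05071.

[11] J. Abernethy, K. A. Lai, and A. Wibisono, "Last-iterate convergence rates for min-max optimization: convergence of Hamiltonian gradient descent and consensus optimization," *ALT*, 2021.

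[12] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," *AISTATS*, 2020, arXiv:2001.00602.

[13] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Computational Mathematics and Mathematical Physics*, vol. 3, pp. 864–878, 1963.

[14] B. Grimmer, H. Lu, P. Worah, and V. Mirrokni, "The landscape of the proximal point method for nonconvex-nonconcave minimax optimization," *Mathematical Programming*, vol. 201, pp. 373–407, 2023.

[15] J.-M. Peng, "Equivalence of variational inequality problems to unconstrained minimization," *Mathematical Programming*, vol. 78, pp. 347–355, 1997.

[16] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[17] H.-K. Xu, "Viscosity approximation methods for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 298, pp. 279–291, 2004.

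[18] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Analysis*, vol. 7, pp. 323–345, 1999.

[19] Z. Allen-Zhu, "How to make the gradients small stochastically: even faster convex and nonconvex SGD," *NeurIPS*, 2018.

[20] L. Chen and L. Luo, "Near-optimal algorithms for making the gradient small in stochastic minimax optimization," *Journal of Machine Learning Research*, vol. 25, 2024.

[21] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," *ICML*, 2021.
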